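# On Clustering Mixtures of Permutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the dependence among the pairwise comparisons in a Mallows permutation makes it harder to tell which center produced it. The known guarantee for clustering a Mallows mixture on $n$ items requires centers at Kendall distance roughly $\sqrt n$, and the gap from the Gaussian case has been attributed to this dependence.

We show that between two centers, dependence can only help: a Mallows sample is at least as informative as independent noisy comparisons of all pairs. This gives the exact worst-case error at every distance $D\le n/2$. For larger distances we prove a sharp inequality of Brégman type, in which the extremal pairs differ by reversing blocks of equal size. For a fixed Mallows parameter $\beta$, it follows that separation $(1+o(1))\ln(mk)/\ln\cosh(\beta/2)$ suffices to cluster $m$ samples from $k$ known centers. This bound does not depend on $n$, and its constant is optimal.

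## 1. INTRODUCTION

A mixture model describes a population made up of several groups. Once the model has been fitted, a basic use of it is to decide which group each individual belongs to. More data improves the fitted model, but each individual is still observed only once. The accuracy of this decision is therefore limited by how much the components overlap.

For rankings, the standard component is the *Mallows model* [10]. It has a center $\sigma$ and a parameter $\beta$, and the probability of a permutation decays exponentially, at rate $\beta$, in its Kendall distance from $\sigma$. It is closely related to the older *Condorcet model* [16], in which each pair of items is reported independently, with odds $e^{\beta}:1$ in favor of its order in $\sigma$. The Mallows model is the Condorcet model conditioned on the reports being transitive.

Chierichetti, Dasgupta, Kumar, and Lattanzi [6] analyzed the rule that assigns each sample to the nearest center. For constant $\beta$, they proved that it labels $m$ samples correctly if the centers are $\Omega(\sqrt n\log n\log m)$ apart. They noted that logarithmic separation suffices for Gaussians, and they attributed the difference to the lack of independence in the Mallows model.

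This suggests a direct comparison. Does conditioning on transitivity ever make two centers harder to distinguish? And among all pairs of centers at a given distance, which pair is the hardest?

### 1.1 Our contributions

We first show that the answer to the first question is no. For any two centers, any $\beta$, and any mixing weights, the optimal error in the Mallows model is at most the optimal error in the Condorcet model (Corollary 7). With equal weights and distance $D\le n/2$, the worst-case error is exactly that of a majority vote over $D$ independent comparisons.

Beyond $n/2$, some of the pairs on which the centers disagree must share items, and the dependence becomes an advantage. We quantify it by bounding the Hellinger affinity of the two components by a product with one factor per item (Theorem 10). Equality holds, for every $\beta$, when one center is obtained from the other by reversing blocks of consecutive items. This yields an explicit function $I(D)$ such that the worst-case error is $e^{-(1+o(1))I(D)}$ whenever $D$ and $I(D)$ grow and $D=o(n^2)$ (Theorem 11). Here $\beta$ may vary arbitrarily with $n$. We also determine the error exponent of every individual pair up to an absolute constant (Theorem 12).

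Finally, we apply these bounds to $k$ centers whose parameters are unknown, possibly different, and at least $\beta$. With $\Lambda=\ln(mk/\delta)$, the nearest-center rule succeeds with probability $1-\delta$ once the separation is at least
$$\min\left\{\frac{\Lambda}{\ln\cosh(\beta/2)},\ \frac{7\sqrt{n\Lambda}+12\Lambda}{\beta}\right\}.$$
For constant $\beta$ and polynomially many samples and centers, the separation $\sqrt n\log^2 n$ of [6] drops to $O(\log n)$.

### 1.2 Related work

Most later work on Mallows mixtures concerns recovering the centers. Awasthi et al. [1] treated two components, Liu and Moitra [8] treated any constant number, and Mao and Wu [11] obtained logarithmic sample complexity for a common known parameter. Estimating a single center from many samples is studied in [4, 5, 15]. Recovering the centers does not settle whether a single sample can be labeled.

The closest result is due to Liu and Moitra [9]. They proved that the total variation distance between two Mallows models with parameter $\beta$ is $\Theta(\min\{1,(1-e^{-\beta})\|\sigma-\tau\|_2\})$, where the norm is taken between rank vectors. Their proof estimates the Kullback–Leibler divergence and establishes concentration of the log-likelihood ratio. Clustering depends on how close the total variation distance is to $1$, which that statement leaves open. Theorem 12 is its counterpart in this range, and our lower bound there uses their approach of summing the divergence over pairs. The exact inequalities in Theorems 6 and 10 use different arguments.

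We borrow several other ideas. Pairing permutations by exchanging two items is standard for both rankings and linear extensions; see [5] and [12, Proposition 9]. As $\beta\to\infty$, our Lemma 9 becomes the bound on linear extensions used by McDiarmid, Penman, and Iliopoulos in the proof of [12, Lemma 4]. Averaging over a random order comes from Radhakrishnan's proof [13] of Brégman's theorem [3]. As $\beta\to0$, Theorem 10 recovers the Durbin–Stuart inequality [7].

## 2. PRELIMINARIES

Let $S_n$ be the set of permutations of $n$ items. We write $\sigma(i)$ for the rank of item $i$ in $\sigma$, and $\mathbb K(\pi,\sigma)$ for the number of pairs that $\pi$ and $\sigma$ order differently. For $\beta>0$, let $q=e^{-\beta}$ and $z_t=1+q+\dots+q^{t-1}$, with $z_0=0$. The Mallows model $\mathcal M(\sigma,\beta)$ is the distribution
$$P_\sigma(\pi)=\frac{q^{\mathbb K(\pi,\sigma)}}{z_1z_2\cdots z_n}.$$

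**Fact 1.** *Suppose $a$ precedes $b$ in both $\sigma$ and $\pi$, and let $\pi'$ be $\pi$ with $a$ and $b$ exchanged. Then*
$$1\le \mathbb K(\pi',\sigma)-\mathbb K(\pi,\sigma)\le 2(\sigma(b)-\sigma(a))-1.$$

Indeed, the difference is one plus twice the number of items lying between $a$ and $b$ in both $\sigma$ and $\pi$.

Fix two centers $\sigma,\tau$. A pair of items is *disputed* if the centers order it differently. Let $D=\mathbb K(\sigma,\tau)$, and let $d_i$ be the number of disputed pairs containing $i$, so that $\sum_i d_i=2D$. For $x,y\ge0$, define the *risk* and the *affinity* by
$$R_{\sigma,\tau}(x,y)=\sum_\pi\min\{xP_\sigma(\pi),yP_\tau(\pi)\},\qquad A=\sum_\pi\sqrt{P_\sigma(\pi)P_\tau(\pi)}.$$
If $x,y$ are the mixing weights, the risk is the smallest possible probability of mislabeling a sample. We write $\mathrm{err}(\sigma,\tau)=R_{\sigma,\tau}(\frac12,\frac12)$; this error is attained by the nearest-center rule. Let $\mathrm{err}^*(D)$ be its maximum over all pairs in $S_n$ at distance at least $D$.

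**Fact 2.** *We have*
$$\Pr_{\pi\sim P_\sigma}[\mathbb K(\pi,\tau)\le\mathbb K(\pi,\sigma)]\le A,\qquad \tfrac14e^{-\mathrm{KL}(P_\sigma\|P_\tau)}\le\mathrm{err}(\sigma,\tau)\le \tfrac12A.$$

These bounds are standard. The upper bounds use $\min\{u,w\}\le\sqrt{uw}$. For the lower bound, Cauchy–Schwarz gives $A^2\le4\,\mathrm{err}$ and Jensen's inequality gives $A\ge e^{-\mathrm{KL}/2}$.

Let $v(\pi)$ and $X(\pi)$ be the numbers of undisputed and disputed pairs, respectively, that $\pi$ orders against $\sigma$. Then $\mathbb K(\pi,\sigma)=v+X$ and $\mathbb K(\pi,\tau)=v+D-X$. Put $Y=X-D/2$, and let $\nu$ be the distribution proportional to $q^{v(\pi)}$. It follows that
$$P_\sigma=A\,\nu\,e^{-\beta Y},\qquad P_\tau=A\,\nu\,e^{\beta Y},\qquad 1/A=\mathbb E_\nu[e^{\pm\beta Y}].\tag{1}$$

We call $\tau$ a *block reversal* of $\sigma$ if it is obtained by cutting $\sigma$ into blocks of consecutive items and reversing each block in place. It is *balanced* if the block sizes differ by at most one. Let $Y_d$ be uniform on the $d+1$ points $-d/2,-d/2+1,\dots,d/2$.

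**Fact 3.** *For a block reversal with block sizes $b_1,\dots,b_r$, the variable $Y$ is distributed under $\nu$ as a sum of independent variables, with one copy of $Y_j$ for each $s\le r$ and each $0\le j<b_s$.*

To see this, note that $v(\pi)$ depends only on the set of positions occupied by each block. Under $\nu$, the orders within the blocks are therefore independent and uniform. The inversion vector of a uniform permutation has independent uniform coordinates.

Our bounds are expressed through the functions
$$\psi(d)=\ln\mathbb E[e^{\beta Y_d}]=\ln\frac{\sinh((d+1)\beta/2)}{(d+1)\sinh(\beta/2)},\qquad g(d)=\frac1{d+1}\sum_{j=0}^d\psi(j).$$
Extend $g$ linearly between consecutive integers, and define
$$I(D)=n\,g(2D/n),\qquad h(t)=\min\{t,t^2\}.$$
Note that $I(D)=D\ln\cosh(\beta/2)$ for $D\le n/2$.

**Lemma 4.** *The function $g$ is convex and increasing, and it is nondecreasing in $\beta$. For integers $d\ge0$ and reals $x\ge0$,*
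$$\psi(d)\ge \frac{h(\beta d)}{48},\qquad g(x)\ge\frac{h(\beta x/8)}3\ge\frac{h(\beta x)}{192}.$$
*For $x\ge1$ we also have $g(x)\le4h(\beta x)$.*

*Proof.* Since $\psi(d)=\ln\mathbb E\cosh(\beta Y_d)$, it is nondecreasing in $\beta$. As a function of a real variable $d$, its second derivative is
$$\frac1{(d+1)^2}-\frac{(\beta/2)^2}{\sinh^2((d+1)\beta/2)}\ge0.$$
Also $\psi(0)=0<\psi(1)$. Hence, on the integers, $\psi$ is a nonnegative combination of the functions $j\mapsto\max\{j-t,0\}$ for $t=0,1,\dots$.

The average of such a function over $0\le j\le d$ is zero for $d\le t$. For $d\ge t$ it equals $\frac12\big(d-2t+\frac{t(t+1)}{d+1}\big)$, which is convex and nonnegative. Each average is thus a convex sequence, so $g$ is convex. It is increasing because $g(0)=0<g(1)$.

We have $\mathbb E|Y_d|\ge d/4$ and $|Y_d|\le d/2$, so
$$\ln\cosh(\beta d/4)\le\psi(d)\le\ln\cosh(\beta d/2).$$
Convexity of $\ln\cosh$ gives $g(x)\ge\ln\cosh(\beta x/8)$, first at integers and then between them. Also $g(x)\le\psi(\lceil x\rceil)$. The stated bounds now follow from $h(t)/3\le\ln\cosh t\le h(t)$. □

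## 3. COMPARISON WITH INDEPENDENT NOISE

In this section we compare the Mallows and Condorcet models. We walk from $\tau$ to $\sigma$ and show that each step is worth at least one independent observation.

A *move of length $\ell$* takes an item $a$ of $\tau$ and moves it past the next $\ell$ items, all of which must precede $a$ in $\sigma$. Such a move reduces the distance to $\sigma$ by $\ell$.

**Lemma 5.** *If a move of length $\ell$ turns $\tau$ into $\tau'$, then*
$$R_{\sigma,\tau}(x,y)\le\frac1{z_{\ell+1}}\sum_{i=0}^{\ell}R_{\sigma,\tau'}(xq^i,yq^{\ell-i}).$$

*Proof.* Let $B$ be the set of items that $a$ passes. Partition $S_n$ into classes by fixing the positions of all items outside $B\cup\{a\}$ and the relative order of $B$. A class consists of permutations $\pi_0,\dots,\pi_\ell$, where exactly $j$ items of $B$ follow $a$ in $\pi_j$. We prove the inequality within each class.

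The set $B\cup\{a\}$ occupies the same consecutive positions in $\tau$ and $\tau'$. Hence the number of disagreements with either center, apart from those between $a$ and $B$, is the same constant throughout the class. So, for some $w>0$,
$$P_{\tau'}(\pi_j)=wq^j,\qquad P_\tau(\pi_j)=wq^{\ell-j}.$$
We obtain $\pi_{j+1}$ from $\pi_j$ by exchanging $a$ with an item that precedes it in both $\pi_j$ and $\sigma$. By Fact 1, $xP_\sigma(\pi_j)=c_jq^j$ for a nonincreasing sequence $c_j$.

Let $u_j=ywq^{\ell-2j}$, which is nondecreasing. Let $J,J'$ be independent, each taking the value $j\in\{0,\dots,\ell\}$ with probability $q^j/z_{\ell+1}$. The contributions of the class to the left and right sides are, respectively,
$$z_{\ell+1}\,\mathbb E\min\{c_J,u_J\}\qquad\text{and}\qquad z_{\ell+1}\,\mathbb E\min\{c_J,u_{J'}\}.$$

For $t\ge0$, the event $c_J>t$ is an initial segment of $\{0,\dots,\ell\}$, and the event $u_J>t$ is a final segment. If their probabilities are $p$ and $p'$, then
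$$\Pr[\min\{c_J,u_J\}>t]=\max\{0,p+p'-1\}\le pp'=\Pr[\min\{c_J,u_{J'}\}>t].$$
Integrating over $t$ completes the proof. □

**Theorem 6.** *If moves of lengths $\ell_1,\dots,\ell_t$ turn $\tau$ into $\sigma$, then for all $x,y\ge0$,*
$$R_{\sigma,\tau}(x,y)\le\sum_{j_1=0}^{\ell_1}\cdots\sum_{j_t=0}^{\ell_t}\min\left\{x\prod_{s}\frac{q^{j_s}}{z_{\ell_s+1}},\ y\prod_{s}\frac{q^{\ell_s-j_s}}{z_{\ell_s+1}}\right\}.$$

*Proof.* Apply Lemma 5 to each move, and use $R_{\sigma,\sigma}(x,y)=\min\{x,y\}$. □

The right side is the risk between two product distributions. For example, we may put the last item of $\sigma$ in place, then the one before it, and so on. The lengths then form the inversion vector of $\tau$ relative to $\sigma$, and we get one independent coordinate per item. Moves of length one give the comparison we set out to make.

**Corollary 7.** *For any two centers and any mixing weights, the risk in the Mallows model is at most the risk in the Condorcet model with the same $\beta$. In particular, if $W\sim\mathrm{Bin}(D,\frac q{1+q})$, then*
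$$\mathrm{err}^*(D)\le\Pr[W>D/2]+\tfrac12\Pr[W=D/2],$$
*with equality whenever $D\le n/2$.*

*Proof.* Bubble sort turns $\tau$ into $\sigma$ by $D$ moves of length one. Theorem 6 gives
$$R_{\sigma,\tau}(x,y)\le(1+q)^{-D}\sum_{j=0}^D\binom Dj\min\{xq^j,yq^{D-j}\}.\tag{2}$$
The right side is the Condorcet risk, since in that model the undisputed pairs are independent of the others and have the same law under both centers. It is nonincreasing in $D$, because an extra observation can be ignored. Taking $x=y=1/2$ gives the bound on $\mathrm{err}^*(D)$.

If $D\le n/2$, let $\tau$ differ from $\sigma$ by $D$ disjoint adjacent swaps. By Fact 3, $X\sim\mathrm{Bin}(D,1/2)$ under $\nu$. Substituting this into (1) gives equality in (2). □

By Blackwell's theorem for two hypotheses [2], the validity of (2) for all $x,y$ has an equivalent form. There is a randomized map, depending on $\sigma$, $\tau$, and $\beta$, that turns a Mallows sample from either center into a Condorcet sample from the same center.

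## 4. ARBITRARY DISTANCES

In this section we find the hardest pairs when $D$ may exceed $n/2$. The main step is to bound the change in affinity when an arbitrary item is deleted from both centers. The difficulty is that deleting an item from a Mallows sample does not, in general, leave a Mallows sample.

### 4.1 Deleting an item

We begin by bounding the law of the first item under any distribution whose probabilities vary no faster than those of a Mallows model.

**Lemma 8.** *Let $\mu$ be a distribution on the orderings of $t\ge1$ items such that $\mu(\pi')\ge q\mu(\pi)$ whenever $\pi,\pi'$ differ by an adjacent swap. For any set $T$ of $s$ items, the probability that the first item is in $T$ is at most $z_s/z_t$.*

*Proof.* We may assume $0<s<t$. Encode an ordering as a binary word, writing $1$ for the items of $T$. Let $F(w)$ be the probability of the word $w$. Then $F(w')\ge qF(w)$ whenever $w,w'$ differ by an adjacent swap. Let $F_0$ and $F_1$ be the total probabilities of the words starting with $0$ and with $1$.

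Take a word $w$ starting with $1$ and an index $1\le i\le t-s$. Exchange the first letter with the $i$th zero. This gives a word $w'$ starting with $0$, in which the moved letter is the $j$th one for some $1\le j\le s$. The map $(w,i)\mapsto(w',j)$ is a bijection between these two kinds of pairs.

The exchanged positions are $1$ and $i+j$. A prefix $1u0$ can be changed to $0u1$ by $|u|+1$ adjacent swaps: move the last one to the end, and then move each earlier one to the old position of its successor. Hence $F(w')\ge q^{i+j-1}F(w)$, that is,
$$q^{s-j}F(w')\ge q^s q^{i-1}F(w).$$
Summing over the bijection gives $z_sF_0\ge q^sz_{t-s}F_1$. Since $z_t=z_s+q^sz_{t-s}$ and $F_0+F_1=1$, we get $z_tF_1\le z_s$. □

For a set $S$ of items, let $A(S)$ be the affinity of the two Mallows models on $S$ whose centers are the restrictions of $\sigma$ and $\tau$. We set $A(\emptyset)=1$.

**Lemma 9.** *If $a\in S$ lies in $d$ disputed pairs within $S$, then*
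$$A(S)\le e^{-\psi(d)}A(S\setminus a).$$

*Proof.* Let $U(S)=\sum_\pi q^{v(\pi)}$, where $\pi$ ranges over the orderings of $S$. Let $t=|S|$, and let $D(S)$ be the number of disputed pairs within $S$. Then
$$A(S)=\frac{q^{D(S)/2}\,U(S)}{z_1\cdots z_t}.$$
Put $r_d=(d+1)/z_{d+1}$, so that $e^{-\psi(d)}=q^{d/2}r_d$. Writing $S'=S\setminus a$, we must show that
$$U(S)\le z_t\,r_d\,U(S').\tag{3}$$
Since $1/r_d$ is the average of $1,q,\dots,q^d$, we have
$$qr_d\le r_{d-1}\le r_d.\tag{4}$$
With the convention $r_{-1}=1$, both (4) and the identity $r_{d-1}z_d=d$ hold for $d=0$ as well.

We prove (3) by induction on $t$. For $t=1$ both sides equal $1$. For $t\ge2$, split $S'$ into three sets:

- $L$, the items that precede $a$ in both centers;
- $N$, the $d$ items disputed with $a$;
- $H$, the items that follow $a$ in both centers.

Let $\ell=|L|$. Let $e_S(c)$ be the number of items of $S$ that precede $c$ in both centers. Splitting according to the first item of $\pi$ gives
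$$U(S)=\sum_{c\in S}q^{e_S(c)}U(S\setminus c).\tag{5}$$
For the same reason, $p(c)=q^{e_{S'}(c)}U(S'\setminus c)/U(S')$ is the law of the first item when an ordering of $S'$ is drawn with probability proportional to $q^{v}$. An adjacent swap changes $v$ by at most one, so Lemma 8 gives
$$z_{t-1}\,p(L)\le z_\ell,\qquad z_{t-1}\,p(L\cup N)\le z_{\ell+d}=z_\ell+q^\ell z_d.\tag{6}$$

In (5), the term $c=a$ equals $q^\ell U(S')$. For $c\ne a$, we have $e_S(c)=e_{S'}(c)+1$ if $c\in H$, and $e_S(c)=e_{S'}(c)$ otherwise. Within $S\setminus c$, the item $a$ lies in $d-1$ disputed pairs if $c\in N$, and in $d$ otherwise. Applying the induction hypothesis to each $S\setminus c$,
$$\begin{aligned}
\frac{U(S)}{U(S')}&\le q^\ell+z_{t-1}\big(r_d\,p(L)+r_{d-1}\,p(N)+qr_d\,p(H)\big)\\
&=q^\ell+z_{t-1}\big(qr_d+(r_{d-1}-qr_d)\,p(L\cup N)+(r_d-r_{d-1})\,p(L)\big).
\end{aligned}$$
The coefficients are nonnegative by (4), so we may substitute (6). Using $(1-q)z_\ell=1-q^\ell$, we obtain
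$$\begin{aligned}
\frac{U(S)}{U(S')}&\le q^\ell+qz_{t-1}r_d+(1-q^\ell)r_d+q^\ell(d-qz_dr_d)\\
&=(1+qz_{t-1})r_d+q^\ell\big(d+1-(1+qz_d)r_d\big).
\end{aligned}$$
The first term is $z_tr_d$. The second vanishes because $(1+qz_d)r_d=z_{d+1}r_d=d+1$. This proves (3). □

### 4.2 The hardest pairs

Lemma 9 lets us delete the items in any order. Choosing the order at random gives our main inequality.

**Theorem 10.** *For all $\beta>0$ and all $\sigma,\tau\in S_n$ at distance $D$,*
$$A\le\exp\Big(-\sum_{i=1}^n g(d_i)\Big)\le e^{-I(D)}.$$
*The first inequality is an equality for every block reversal. Both are equalities for every balanced block reversal.*

*Proof.* Delete the items in a uniformly random order. Let $J_i$ be the number of items disputed with $i$ that remain when $i$ is deleted. For every order, Lemma 9 gives $-\ln A\ge\sum_i\psi(J_i)$. Each $J_i$ is uniform on $\{0,\dots,d_i\}$, so taking expectations proves the first inequality. The second follows from the convexity of $g$.

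For a block reversal, (1) and Fact 3 give
$$-\ln A=\sum_{s}\sum_{j<b_s}\psi(j)=\sum_s b_s\,g(b_s-1)=\sum_i g(d_i).$$
If the reversal is balanced, all the $d_i$ lie in one interval on which $g$ is linear. □

It is instructive to let $\beta\to0$. Put $\Delta_i=\tau(i)-\sigma(i)$. Under the uniform distribution, $Y$ has mean zero and variance $(D+\sum_i\Delta_i^2)/12$. Also $g(d)\sim\beta^2d(2d+7)/144$. Comparing the terms of order $\beta^2$ in the first inequality and using $\sum_i d_i^2\ge4D^2/n$ gives
$$\sum_i\Delta_i^2\ge\frac43D\Big(1+\frac Dn\Big),$$
which is the inequality of Durbin and Stuart [7].

We next pass from the affinity to the error itself.

**Theorem 11.** *If $\tau$ is a balanced block reversal of $\sigma$ at distance $D$, then*
$$\frac{e^{-I(D)-\beta}}{4+96\,I(D)}\le\mathrm{err}(\sigma,\tau)\le\mathrm{err}^*(D)\le\frac{e^{-I(D)}}2.\tag{7}$$
*For every $1\le D\le\binom n2$, with absolute implied constants,*
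$$I(D)\le\ln\frac1{\mathrm{err}^*(D)}\le\big(1+O(D/n^2)\big)I(D)+\ln(1+I(D))+\beta+O(1).\tag{8}$$

*Proof.* The upper bounds on $\mathrm{err}^*$ follow from Fact 2, Theorem 10, and the monotonicity of $I$.

Consider a balanced block reversal, and write $I=I(D)$. By (1),
$$\mathrm{err}(\sigma,\tau)=\tfrac12e^{-I}\,\mathbb E_\nu[e^{-\beta|Y|}].$$
By Fact 3, $Y$ is a sum of independent variables $Y_j$. Summing over these variables, $\sum\psi(j)=I$, so $\sum h(\beta j)\le48I$ by Lemma 4. Let $s^2$ be the variance of $Y$. Since $\mathrm{Var}(Y_j)\le j^2/4$ and $t^2\le h(t)+h(t)^2$,
$$2\beta s\le\sqrt{48I+(48I)^2}\le1+48I.$$

A convolution of symmetric unimodal sequences is symmetric and unimodal. Thus $Y$ is distributed as $Y_M$ for a random integer $M\ge0$, and $\mathbb E M\le4\,\mathbb E|Y|\le4s$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ to $Y_d$ gives a uniform variable on $[-\frac{d+1}2,\frac{d+1}2]$. Hence, with $u=\beta(d+1)/2$,
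$$\mathbb E[e^{-\beta|Y_d|}]\ge e^{-\beta/2}\,\frac{1-e^{-u}}u\ge\frac{e^{-\beta/2}}{1+u}.$$
Averaging over $M$ and applying Jensen's inequality,
$$\mathbb E_\nu[e^{-\beta|Y|}]\ge\frac{e^{-\beta/2}}{1+\beta/2+2\beta s}\ge\frac{e^{-\beta}}{1+2\beta s}\ge\frac{e^{-\beta}}{2+48I}.$$
This proves (7).

For (8), let $D_r$ be the distance of a balanced block reversal with $r$ blocks. If $D\le n/2$, then $D=D_{n-D}$ and (7) applies. Otherwise choose $r$ with $D_{r+1}<D\le D_r$. By convexity, $D_{r+1}\ge\frac n2\big(\frac n{r+1}-1\big)$, and so $n^2/(r+1)\le2D+n\le4D$.

To pass from $r+1$ blocks to $r$, dissolve a smallest block and add its items, one at a time, to a smallest remaining block. At most $n/(r+1)$ items move, and each creates at most $n/r$ disputed pairs. Therefore
$$D_r\le D+\frac{2n^2}{(r+1)^2}\le(1+\varepsilon)D,\qquad\text{where }\varepsilon=32D/n^2\le16.$$
Let $x=2D/n\ge1$. Convexity and Lemma 4 give
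$$g((1+\varepsilon)x)\le g(x)+\frac{\varepsilon}{16}\,g(17x)=(1+O(\varepsilon))\,g(x).$$
Thus $I(D_r)\le(1+O(\varepsilon))I(D)$. Since $\mathrm{err}^*(D)\ge\mathrm{err}^*(D_r)$, applying (7) to $D_r$ proves (8). □

### 4.3 Individual pairs

The Kendall distance alone does not determine how hard a given pair is. The next result shows that each item contributes quadratically in its displacement $\Delta_i=\tau(i)-\sigma(i)$ up to the scale $1/\beta$, and linearly beyond it.

**Theorem 12.** *Let $\Phi=\sum_i\min\{\beta|\Delta_i|,\beta^2\Delta_i^2\}$. Then*
$$\tfrac14e^{-4\Phi}\le\mathrm{err}(\sigma,\tau)\le\tfrac12e^{-\Phi/192}.$$

*Proof.* Since $d_i\ge|\Delta_i|$, the upper bound follows from Fact 2, Theorem 10, and Lemma 4.

For the lower bound, let $p_{ij}$ be the probability that $\pi\sim P_\sigma$ orders $\{i,j\}$ against $\sigma$. Then
$$\mathrm{KL}(P_\sigma\|P_\tau)=\beta\sum_{\{i,j\}\text{ disputed}}(1-2p_{ij}).$$
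Consider a disputed pair with $t=\sigma(j)-\sigma(i)>0$. Fact 1 gives $p_{ij}\ge q^{2t-1}(1-p_{ij})$, and hence $1-2p_{ij}\le\tanh(\beta t)\le\min\{1,\beta t\}$.

Because the pair is disputed, $\Delta_i-\Delta_j>t$. Charge it to $i$ if $\Delta_i>t/2$. Otherwise $-\Delta_j>t/2$, and we charge it to $j$. An item $c$ is charged only by partners on one side of it in $\sigma$, at distance less than $2|\Delta_c|$. Therefore
$$\mathrm{KL}(P_\sigma\|P_\tau)\le\beta\sum_c2|\Delta_c|\min\{1,2\beta|\Delta_c|\}\le4\Phi.$$
Fact 2 completes the proof. □

## 5. WELL-SEPARATED MIXTURES

We now return to a mixture of $\mathcal M(\sigma_1,\beta_1),\dots,\mathcal M(\sigma_k,\beta_k)$ with arbitrary weights. The algorithm knows the centers, but not the parameters or the weights.

**Corollary 13.** *Suppose $\beta_i\ge\beta$ for all $i$, and the centers are at pairwise distance at least $D$. The nearest-center rule labels all of $m$ samples correctly with probability at least $1-m(k-1)e^{-I(D)}$.*

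*In particular, let $0<\delta<1$ and $\Lambda=\ln(mk/\delta)$. The probability is at least $1-\delta$ if*
$$D\ge\min\left\{\frac{\Lambda}{\ln\cosh(\beta/2)},\ \frac{7\sqrt{n\Lambda}+12\Lambda}{\beta}\right\}.$$

*Proof.* Whether a sample from component $i$ is at least as close to $\sigma_j$ as to $\sigma_i$ does not depend on $\beta_j$. We may therefore apply Fact 2 and Theorem 10 with parameter $\beta_i$. Since $g$ is nondecreasing in the parameter, this event has probability at most $e^{-I(D)}$. A union bound gives the first claim.

Convexity and $g(0)=0$ give $I(D)\ge D\ln\cosh(\beta/2)$ for $D\ge n/2$, and equality holds for smaller $D$. Lemma 4 gives
$$I(D)\ge\min\Big\{\frac{\beta D}{12},\frac{\beta^2D^2}{48n}\Big\}.$$
The stated separation thus implies $I(D)\ge\Lambda$. □

The condition $I(D)\approx\ln m$ cannot be relaxed by using a different algorithm.

**Corollary 14.** *Consider the uniform mixture of two components with parameter $\beta$, whose centers differ by a balanced block reversal at distance $D$. Suppose $m\to\infty$ and*
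$$I(D)\le\ln m-2\ln\ln m-\beta.$$
*Then every algorithm, even one that knows the mixture, labels all $m$ samples correctly with probability $o(1)$.*

*Proof.* The labeled samples are independent, so the best possible success probability is $(1-\mathrm{err})^m$. By (7), $m\cdot\mathrm{err}\ge(\ln m)^2/(4+96\ln m)\to\infty$. □

For fixed $\beta$, the two corollaries place the threshold for two centers at $(1+o(1))\ln m/\ln\cosh(\beta/2)$, provided this is at most $n/2$. For fixed $k$, the algorithms of [8, 11] recover the centers exactly in polynomial time under their respective assumptions. In those settings, the separation in Corollary 13 also suffices when the centers are unknown.

## 6. CONCLUSIONS

We showed that conditioning on transitivity never makes two centers harder to distinguish, and that balanced block reversals maximize the affinity at their distance. As a result, the separation needed to cluster a Mallows mixture with known centers need not grow with the number of items.

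Two questions remain. The first is the exact worst-case error for $D>n/2$. When $D=\Theta(n^2)$ is not the distance of a balanced block reversal, (8) gives the exponent only up to a constant factor. The limit $\beta\to0$ connects this case to the region of possible Kendall and Spearman correlations, found by Schreyer, Paulin, and Trutschnig [14].

The second is whether Corollary 7 extends to the optimal average error among three or more centers. It does not hold center by center. With centers $123$, $213$, and $132$, a Mallows sample from $123$ is strictly nearest to its own center with probability $1/((1+q)(1+q+q^2))$. This is less than the corresponding Condorcet probability $1/(1+q)^2$.
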